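\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{A short proof of the relation between Bayesian priors and the upper class
in game-theoretic probability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sato, Miyabe and Takemura showed that a prior density on betting proportions
yields an upper class function for self-normalized sums in the one-sided
unbounded forecasting game. We prove their theorem, under the same assumptions,
from one Taylor inequality and one integral over an interval of length one.
No preliminary law of large numbers or rate of convergence is needed.
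We also give a short direct proof that the integral test is necessary for the
upper class, for which they quote the Erd\H{o}s--Feller--Kolmogorov--Petrowsky
law of the iterated logarithm. When the integral converges, Skeptic buys a
mixture with a proper prior. When it diverges, he sells a mixture with an
improper prior.
\end{abstract}

\section{Introduction}

A gambler who stakes a fixed proportion $\epsilon$ of his capital on each of the
returns $x_1,x_2,\ldots\ge-1$ multiplies it in $n$ rounds by
\[
L_n(\epsilon)=\prod_{i=1}^n(1+\epsilon x_i).
\]
Put $S_n=\sum_{i\le n}x_i$ and $A_n=(\sum_{i\le n}x_i^2)^{1/2}$. Mixtures
$\int L_n(\epsilon)\pi(\epsilon)d\epsilon$ become large when $S_n/A_n$ is large,
and they have long been used to prove iterated logarithm bounds; see
\cite{Robbins,RS} and \cite[Chapter 5]{SV}. The main theorem of Sato, Miyabe and
Takemura \cite[Theorem 5.4]{SMT} attaches to a prior density $\pi$ an explicit
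function $G[\pi]$ such that $S_n\le A_nG[\pi](A_n^2)$ can be forced for large $n$
when $A_n\to\infty$. As a consequence \cite[Corollary 5.5]{SMT}, a positive
increasing function $\psi$ can take the place of $G[\pi]$ exactly when
\begin{equation}\label{eq:I}
I(\psi)=\int^\infty g(\psi(\lambda))\frac{d\lambda}{\lambda}<\infty,
\qquad g(y)=ye^{-y^2/2}.
\end{equation}
This is the integral test of the Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of
the iterated logarithm (EFKP-LIL) \cite{Erdos,Feller}. Its convergent half is
called the validity and its divergent half the sharpness. In this paper we give
short self-contained proofs of the theorem and of both halves of the corollary.

The proof in \cite{SMT} estimates the mixture near the empirically best
proportion $S_n/A_n^2$. The estimate is accurate only when $S_n^3/A_n^4$ is
small, and this has to be forced first. The argument therefore passes through a
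strong law, a capital bound with a free parameter, a rate of convergence for the
uniform prior, an optimized capital bound and a weighted version of it
(Proposition 3.1, Theorem 4.1, Proposition 4.2, Theorem 4.3 and Remark 4.4
there). None of these five steps is needed here. If $S_n\ge A_ny$, where $y$ is
the current value of the boundary, we look only at the proportions
\[
y/A_n\le\epsilon\le(y+1)/A_n .
\]
These are small however far $S_n$ overshoots, and they already earn enough.

The ingredients of this argument are known. An interval of this width, placed at
the empirical optimum, is used by Balsubramani \cite{B14}. Proportions chosen
according to the boundary appear in the validity proofs of Sasai, Miyabe and
Takemura \cite{coin,selfnorm}, which are the closest to ours and the shortest
earlier ones we know. They treat bounded or predictably bounded moves by a
discrete mixture of the proportions $\psi(k)/\sqrt k$. They must then compare
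values of $\psi$ at different times, and for this they quote Feller's reduction
to functions lying between two iterated logarithm curves. Placing the interval at
the boundary in the continuous mixture of \cite{SMT} removes both this reduction
and the five steps above.

For the divergent half, \cite{SMT} quotes EFKP-LIL for coin tossing. The recent
paper \cite{B26}, which interprets \eqref{eq:I} as normalizability of a prior,
also quotes the classical test for almost sure crossing. The game-theoretic
proofs in \cite{coin,selfnorm} divide time into cycles and combine several layers
of bought and sold mixtures, and \cite[Section 4]{coin} asks for a simpler proof.
We use the single process
\[
Y_n=\int_0^{1/4}\bigl(1-L_n(\epsilon)\bigr)\pi(\epsilon)d\epsilon,
\qquad\text{where}\quad\int_0^{1/4}\pi(\epsilon)d\epsilon=\infty .
\]
If $S_n$ stays below the boundary, then $Y_n$ tends to infinity while its bets
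remain bounded. Mixing $L_n-1$ against the improper prior $d\epsilon/\epsilon$ is
an idea of Koolen and van Erven \cite{KvE}, which Koolen, P\'erez-Ortiz and Lardy
\cite{KPL} applied to iterated logarithm upper bounds. Short selling as a way to
prove lower bounds is already in \cite[Chapter 5]{SV}. We have not seen the two
combined to prove the sharpness.

Throughout, monotonicity is not required to be strict. We write ``a.a.'' for
``for all but finitely many $n$'', ``i.o.'' for ``for infinitely many $n$'',
$u^+=\max(u,0)$ and $A_\infty=\lim_nA_n$. Note that $g$ is decreasing and less
than $1$ on $[1,\infty)$.

Section \ref{sec:game} contains the definitions and Section \ref{sec:prelim} the
Taylor inequality. The main theorem is proved in Section \ref{sec:validity}, and
its proof uses nothing from later sections. Section \ref{sec:sharp} proves the
sharpness and completes the integral test. Section \ref{sec:mult} shows that a
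reweighting of the prior, made both in \cite{SMT} and here, cannot be avoided.
Section \ref{sec:disc} comments on the scope of the proofs.

\section{The forecasting games and Bayesian strategies}\label{sec:game}

The game studied in \cite{SMT} is the following.
\begin{quote}
\textsc{One-sided Unbounded Forecasting Game} (OUFG)\\
Skeptic is given a capital $\cK_0>0$.\\
FOR $n=1,2,\ldots$:\\
\hspace*{5mm}Skeptic chooses a bet $M_n\in\mathbb R$.\\
\hspace*{5mm}Reality chooses $x_n\ge-1$.\\
\hspace*{5mm}$\cK_n=\cK_{n-1}+M_nx_n$.
\end{quote}
The bounded forecasting game (BFG) has the additional rule $x_n\le1$.

A strategy of Skeptic \emph{weakly forces} an event if its capital is nonnegative
on all paths $x_1,x_2,\ldots$ and unbounded on every path outside the event. It
\emph{forces} the event if, moreover, the capital tends to infinity on every such
path. An event that can be weakly forced can be forced \cite[Lemma 3.1]{SV}:
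replace $\cK_n$ by $\sum_{k\ge1}2^{-k}\cK_{\min(n,\sigma_k)}$, where $\sigma_k$
is the first time the capital is at least $2^k$.

A \emph{prior} is a nonnegative integrable function $\pi$ on $[0,1]$. Its
\emph{Bayesian strategy} starts with $\int_0^1\pi(\epsilon)d\epsilon$ and bets
$M_n=\int_0^1\epsilon L_{n-1}(\epsilon)\pi(\epsilon)d\epsilon$. Since
$L_n-L_{n-1}=\epsilon L_{n-1}x_n$, its capital is
\[
\cK_n^\pi=\int_0^1L_n(\epsilon)\pi(\epsilon)d\epsilon\ge0 .
\]
We impose the same condition as \cite[Assumption 2.1]{SMT}.

\begin{assumption}\label{ass}
$\pi$ is a prior, and there are $\epsilon_\pi\in(0,1)$ and $\delta_\pi>0$ such
that, on $(0,\epsilon_\pi)$, we have $\pi\ge\delta_\pi$ and the function
$h(\epsilon)=\epsilon\pi(\epsilon)$ is increasing.
\end{assumption}

The boundary attached to $\pi$ in \cite{SMT} is
\begin{equation}\label{eq:G}
G[\pi](\lambda)=\sqrt{\beta(1/\lambda)+\ln\beta(1/\lambda)},\qquad
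\beta(\epsilon)=\max(-2\ln h(\epsilon),1).
\end{equation}
We call a positive decreasing function $c$ on $(0,1)$ a \emph{multiplier} for
$\pi$ if $c(\epsilon)\to\infty$ as $\epsilon\downarrow0$ and $c\pi$ is
integrable. One exists under Assumption \ref{ass}: with
$\Phi(\epsilon)=\int_0^\epsilon\pi(u)du$, the classical Abel--Dini choice
$c=\Phi^{-1/2}$ gives $\int_0^1c\pi\,d\epsilon=2\sqrt{\Phi(1)}$.

\section{A preliminary inequality}\label{sec:prelim}

\begin{lemma}\label{lem:taylor}
Let $0\le\epsilon\le1/2$. Then
\begin{align}
\ln L_n(\epsilon)&\ge\epsilon S_n-\tfrac12\epsilon^2A_n^2-\epsilon^3A_n^2
&&\text{in OUFG},\label{eq:lower}\\
\ln L_n(\epsilon)&\le\epsilon S_n-\tfrac12\epsilon^2A_n^2+\epsilon^3A_n^2
&&\text{in BFG}.\label{eq:upper}
\end{align}
\end{lemma}

\begin{proof}
For $u\ge-1/2$ the remainder
$r(u)=\ln(1+u)-u+u^2/2=\int_0^u s^2(1+s)^{-1}ds$ has the sign of $u$ and
satisfies $|r(u)|\le|u|^3$. Hence $|r(\epsilon x_i)|\le\epsilon^3x_i^2$ if
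$|x_i|\le1$, and $r(\epsilon x_i)\ge0$ if $x_i>1$. Sum over $i\le n$.
\end{proof}

\section{Validity of EFKP-LIL by a proper prior}\label{sec:validity}

\subsection{From a prior to a boundary}

The following is Theorem 5.4 of \cite{SMT}. The wording there is ``by a prior
$\pi$'', and the strategy used in the proof there is the Bayesian strategy of
$c\pi$ for a particular multiplier $c$. We allow any multiplier.

\begin{theorem}\label{thm:main}
Let $\pi$ satisfy Assumption \ref{ass} and let $c$ be a multiplier for $\pi$.
In OUFG the Bayesian strategy of $c\pi$ weakly forces
\[
A_\infty=\infty\ \Rightarrow\ S_n\le A_nG[\pi](A_n^2)\quad a.a.
\]
\end{theorem}

\begin{proof}
Write $A=A_n$, $b=\beta(A^{-2})$ and $y=G[\pi](A^2)$. By \eqref{eq:G} we have
$b\ge1$, $h(A^{-2})\ge e^{-b/2}$ and $1\le y^2=b+\ln b\le2b$. Hence
\begin{equation}\label{eq:balance}
h(A^{-2})\,e^{y^2/2}\ge\sqrt b\ge\frac{y+1}{3}.
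\end{equation}
Since $\pi\ge\delta_\pi$ near the origin, $b=O(\ln A)$. So for all large $A$ we
have $(y+1)^3\le A$ and $A^{-2/3}<\min(\epsilon_\pi,1/2)$.

Suppose that $A$ is this large and that $S_n\ge Ay$. For $t\in[y,y+1]$ the
proportion $t/A$ lies in $[A^{-2},A^{-2/3}]$, and \eqref{eq:lower} gives
\[
\ln L_n(t/A)\ge ty-\frac{t^2}{2}-\frac{t^3}{A}
=\frac{y^2}{2}-\frac{(t-y)^2}{2}-\frac{t^3}{A}\ge\frac{y^2-3}{2}.
\]
As $c$ is decreasing and $h$ is increasing, \eqref{eq:balance} now yields
\[
\cK_n^{c\pi}\ge\int_y^{y+1}L_n(t/A)\,c(t/A)\,h(t/A)\frac{dt}{t}
\ge\frac{e^{(y^2-3)/2}\,c(A^{-2/3})\,h(A^{-2})}{y+1}
\ge\frac{c(A^{-2/3})}{3e^{3/2}}.
\]
On a path outside the event this holds for infinitely many $n$, and
$c(A_n^{-2/3})\to\infty$.
\end{proof}

\subsection{From a boundary to a prior}

From now on $\psi$ is a positive increasing function on an interval
$(M_\psi,\infty)$ with $M_\psi>0$, and the integral $I(\psi)$ is taken over this
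interval. As in \cite{SMT}, $\psi$ belongs to the \emph{upper class} of a game if
in that game Skeptic can force
\begin{equation}\label{eq:upperclass}
A_\infty=\infty\ \Rightarrow\ S_n\le A_n\psi(A_n^2)\quad a.a.
\end{equation}

\begin{corollary}\label{cor:valid}
If $I(\psi)<\infty$, then $\psi$ belongs to the upper class of OUFG, and hence to
that of BFG.
\end{corollary}

\begin{proof}
A bounded $\psi$ has $I(\psi)=\infty$, so $\psi(\lambda_0)\ge1$ for some
$\lambda_0>\max(M_\psi,1)$. Put
\[
\pi(\epsilon)=1+g(\psi(1/\epsilon))/\epsilon\qquad(0<\epsilon<1/\lambda_0)
\]
and $\pi=1$ elsewhere. The substitution $\lambda=1/\epsilon$ shows that $\pi$ is
integrable, and Assumption \ref{ass} holds with $\epsilon_\pi=1/\lambda_0$ and
$\delta_\pi=1$. Let $\lambda>\lambda_0$ and $y=\psi(\lambda)\ge1$. From
$h(1/\lambda)\ge g(y)$ and $y^2-\ln y^2\ge1$ we get
$\beta(1/\lambda)\le y^2-\ln y^2\le y^2$. Therefore
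$G[\pi](\lambda)\le\psi(\lambda)$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Sharpness of EFKP-LIL by an improper prior}\label{sec:sharp}

\subsection{An upper bound for the gains below a boundary}

The next lemma says that below the boundary the large proportions have lost
money and the small ones have gained little. A convexity bound cancels the
singularity of $d\epsilon/\epsilon$; Orabona \cite[proof of Theorem 2]{Orabona}
uses convexity for the same purpose in a study of expected rejection times.

\begin{lemma}\label{lem:gain}
In BFG suppose that $A=A_n\ge8^{20}$, $1\le y\le A^{1/5}$ and $S_n\le Ay$. Put
$\eta=A^{-3/4}$. Then
\[
L_n(\epsilon)\le\frac12\quad\text{for }\eta\le\epsilon\le\frac14,
\qquad\text{and}\qquad
\int_0^\eta\bigl(L_n(\epsilon)-1\bigr)^+\frac{d\epsilon}{\epsilon}
\le\frac{36}{g(y)}.
\]
\end{lemma}

\begin{proof}
With $t=\epsilon A$, inequality \eqref{eq:upper} gives
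$\ln L_n(\epsilon)\le ty-t^2/2+\epsilon t^2$. If $\eta\le\epsilon\le1/4$, then
$t\ge A^{1/4}\ge8y$, so $\ln L_n(\epsilon)\le-t^2/8\le-8$.

If $0<\epsilon\le\eta$, then $\epsilon t\le A^{-1/2}\le1/y$. With $z=y+1/y$ and
$Q=z^2/2$ we obtain
\[
\ln L_n(\epsilon)\le q:=tz-t^2/2=Q-(t-z)^2/2 .
\]
Only those $t$ with $q>0$ contribute to the integral. For them, the convexity of
$\sinh$ on $[0,Q/2]$ gives
\[
e^q-1=2e^{q/2}\sinh\frac q2\le\frac qQ\,e^{(q+Q)/2}
\le\frac{2t}{z}\,e^{Q}e^{-(t-z)^2/4}.
\]
Now $d\epsilon/\epsilon=dt/t$ and $\int_{\mathbb R}e^{-s^2/4}ds<4$, so the
integral is at most $8e^Q/z$. Finally $z\ge y$, $Q\le(y^2+3)/2$ and
$8e^{3/2}<36$.
\end{proof}

\subsection{Selling the mixture}

\begin{theorem}\label{thm:sharp}
If $I(\psi)=\infty$, then in BFG Skeptic can force
\begin{equation}\label{eq:lowerclass}
A_\infty=\infty\ \Rightarrow\ S_n>A_n\psi(A_n^2)\quad i.o.
\end{equation}
\end{theorem}

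\begin{proof}
Let $\phi(\lambda)=\max(1,\min(\psi(\lambda),\lambda^{1/10}))$ for
$\lambda>M_\psi$, and $\phi=1$ on $(0,M_\psi]$. This function is increasing.
Either $\phi\equiv1$ or eventually $1\le\phi\le\psi$, and in both cases
$I(\phi)=\infty$. By Corollary \ref{cor:valid} some strategy forces
\eqref{eq:upperclass} for the function $\lambda^{1/10}$. On a path violating
\eqref{eq:lowerclass}, either the capital of that strategy tends to infinity or
\begin{equation}\label{eq:E}
A_\infty=\infty\quad\text{and}\quad S_n\le A_n\phi(A_n^2)\quad a.a.
\end{equation}
So it suffices to add a nonnegative capital process which tends to infinity under
\eqref{eq:E}.

Put $h(\epsilon)=g(\phi(\epsilon^{-3}))\le1$ and
$\pi(\epsilon)=h(\epsilon)/\epsilon$. The substitution $\lambda=\epsilon^{-3}$
shows that $\int_0^{1/4}\pi(\epsilon)d\epsilon=\infty$. Define
\[
Y_n=\int_0^{1/4}\bigl(1-L_n(\epsilon)\bigr)\pi(\epsilon)d\epsilon,\qquad
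B_n=\int_0^{1/4}L_n(\epsilon)h(\epsilon)d\epsilon\ge0.
\]
Both are finite, since $(1-L_n(\epsilon))/\epsilon$ is a polynomial in
$\epsilon$. Also $Y_0=0$ and $Y_{n+1}=Y_n-B_nx_{n+1}$.

Assume \eqref{eq:E}. For all large $n$, Lemma \ref{lem:gain} applies with
$y=\phi(A_n^2)$ and $\eta=A_n^{-3/4}$. For $\epsilon\le\eta$ we have
$\epsilon^{-3}\ge A_n^2$ and hence $h(\epsilon)\le g(y)$. Thus the lemma gives
$\int_0^{1/4}(L_n-1)^+\pi\,d\epsilon\le36$, and $1-L_n\ge1/2$ on $[\eta,1/4]$.
Using also $L_nh\le1+(L_n-1)^+\pi$, we conclude that for large $n$
\begin{equation}\label{eq:drift}
B_n\le37,\qquad
Y_n\ge-36+\frac12\int_{A_n^{-3/4}}^{1/4}\pi(\epsilon)d\epsilon\ \to\ \infty .
\end{equation}

It remains to avoid debt. Let $\tau_k$ be the first $n\ge0$ with $k+Y_n<B_n$, or
$\infty$ if there is none. For $n<\tau_k$ we have $k+Y_{n+1}\ge k+Y_n-B_n\ge0$.
Hence
\[
\cK_n=\sum_{k=1}^\infty2^{-k}\bigl(k+Y_{\min(n,\tau_k)}\bigr)
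\]
has nonnegative terms on every path. It is the capital process with $\cK_0=2$ and
$M_{n+1}=-B_n\sum_{k:\tau_k>n}2^{-k}$. Under \eqref{eq:E}, the sequence $Y_n-B_n$
is bounded below by \eqref{eq:drift}. So $\tau_k=\infty$ for some $k$, and
$\cK_n\ge2^{-k}(k+Y_n)\to\infty$.
\end{proof}

\subsection{The integral test for the upper class}

We now obtain the whole of Corollary 5.5 of \cite{SMT}.

\begin{corollary}\label{cor:test}
A positive increasing function $\psi$ belongs to the upper class of OUFG if and
only if $I(\psi)<\infty$.
\end{corollary}

\begin{proof}
Sufficiency is Corollary \ref{cor:valid}. Suppose that $I(\psi)=\infty$ and that
some strategy forces \eqref{eq:upperclass}. Add to it the strategy of Theorem
\ref{thm:sharp}. A path with all $x_n\in\{-1,1\}$ has $A_\infty=\infty$, so it
violates \eqref{eq:upperclass} or \eqref{eq:lowerclass}, and the total capital
tends to infinity on it. But Reality can choose each sign so that $M_nx_n\le0$
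for the total bet $M_n$, and then this capital never increases. This is a
contradiction.
\end{proof}

\section{Necessity of the multiplier}\label{sec:mult}

One might read the words ``by a prior $\pi$'' in \cite[Theorem 5.4]{SMT} as
referring to the Bayesian strategy of $\pi$ itself. The following example shows
that they have to be read as in the proof given there, that is, as in Theorem
\ref{thm:main}.

\begin{proposition}
There are a prior $\pi$ satisfying Assumption \ref{ass} and a path with all
$x_n\in\{-1,1\}$ on which $S_n>A_nG[\pi](A_n^2)$ i.o.\ and $\cK_n^\pi$ is bounded.
\end{proposition}

\begin{proof}
Take $h(\epsilon)=(\ln\epsilon)^{-2}$ on $(0,1/4]$ and $\pi=0$ elsewhere. Then
$\psi=G[\pi]$ is increasing on $[4,\infty)$ and $\psi(n)=O(\sqrt{\ln\ln n})$. Let
$x_1=\dots=x_4=-1$. For $n\ge4$ let $x_{n+1}=1$ if $S_n\le\sqrt n\,\psi(n)$, and
$x_{n+1}=-1$ otherwise. The curve $\sqrt n\,\psi(n)$ is increasing and $o(n)$, so
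$S_n$ exceeds it infinitely often, but never by more than $1$. For large $n$,
Lemma \ref{lem:gain} with $y=\psi(n)+n^{-1/2}$ gives
\[
\cK_n^\pi\le\cK_0^\pi+36\,\frac{h(n^{-3/8})}{g(y)}
=\cK_0^\pi+256\,\frac{h(1/n)}{g(y)}.
\]
This is bounded, because $g(y)/g(\psi(n))\to1$, and $g(\psi(n))\ge h(1/n)$ for
large $n$ by \eqref{eq:G}.
\end{proof}

\section{Discussions}\label{sec:disc}

Both halves of the integral test come from one fact. When $S_n/A_n=y$, the gains
of the constant proportion strategies, integrated against $d\epsilon/\epsilon$,
are of order $1/g(y)$. The proof of Theorem \ref{thm:main} uses the lower bound
and Lemma \ref{lem:gain} is the upper bound. Weights $h=g(\psi)$ therefore make
a visit to the boundary worth about a constant, and $I(\psi)$ decides whether
their total cost is finite.

The statement of Theorem \ref{thm:sharp} is not new; only its proof is. It
includes the fair-coin game of \cite{coin}. Some restriction on Reality is needed
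in it, because in OUFG Skeptic cannot sell short and cannot gain on the path
$x_n\equiv-1$. The sharpness theorem of \cite{selfnorm} allows predictable bounds
on $|x_n|$ that grow like $A_n/\psi(A_n^2)^3$. That generality is not needed for
Corollary \ref{cor:test}, and we have not treated it. It would be interesting to
know whether a single improper mixture suffices there as well.

\begin{thebibliography}{99}

\bibitem{B14}
A.~Balsubramani. Sharp finite-time iterated-logarithm martingale concentration.
arXiv:1405.2639, 2014.

\bibitem{B26}
A.~Balsubramani. The multiply iterated law of the iterated logarithm:
game-theoretic foundations of sequential detection boundaries.
arXiv:2606.28324, 2026.

\bibitem{Erdos}
P.~Erd\H{o}s. On the law of the iterated logarithm.
\emph{Ann. of Math.}, 43:419--436, 1942.

\bibitem{Feller}
W.~Feller. The law of the iterated logarithm for identically distributed random
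variables. \emph{Ann. of Math.}, 47:631--638, 1946.

\bibitem{KPL}
W.~M. Koolen, M.~F. P\'erez-Ortiz, and T.~Lardy. A generalisation of Ville's
inequality to monotonic lower bounds and thresholds. arXiv:2502.16019, 2025.

\bibitem{KvE}
W.~M. Koolen and T.~van Erven. Second-order quantile methods for experts and
combinatorial games. In \emph{Proceedings of the 28th Conference on Learning
Theory}, 2015.

\bibitem{Orabona}
F.~Orabona. Optimal priors for betting tests with bounded payoffs: an exact
expected-time characterization. arXiv:2610.25821, 2026.

\bibitem{Robbins}
H.~Robbins. Statistical methods related to the law of the iterated logarithm.
\emph{Ann. Math. Statist.}, 41:1397--1409, 1970.

\bibitem{RS}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener
process and sample sums. \emph{Ann. Math. Statist.}, 41:1410--1429, 1970.

\bibitem{coin}
T.~Sasai, K.~Miyabe, and A.~Takemura. A game-theoretic proof of
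Erd\H{o}s--Feller--Kolmogorov--Petrowsky law of the iterated logarithm for
fair-coin tossing. arXiv:1408.1790, 2014.

\bibitem{selfnorm}
T.~Sasai, K.~Miyabe, and A.~Takemura. Erd\H{o}s--Feller--Kolmogorov--Petrowsky
law of the iterated logarithm for self-normalized martingales: a game-theoretic
approach. arXiv:1504.06398, 2015.

\bibitem{SMT}
R.~Sato, K.~Miyabe, and A.~Takemura. Relation between the rate of convergence of
strong law of large numbers and the rate of concentration of Bayesian prior in
game-theoretic probability. arXiv:1604.07911, 2016.

\bibitem{SV}
G.~Shafer and V.~Vovk. \emph{Probability and Finance: It's Only a Game!}
Wiley, 2001.

\end{thebibliography}

\end{document}
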